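# ADMISSIBLE UPPER BOUNDS ON ASYMPTOTIC VARIANCES OF REDESCENDING M-ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Consider M-estimators of location, with scale known, whose scores ψ are odd, Lipschitz, and zero off a fixed interval $[-c,c]$. Let $v_\psi(\varepsilon)$ be the supremum of the asymptotic variance under symmetric ε-contamination of the normal distribution. Call ψ admissible if no such score has a curve that is nowhere higher and somewhere lower. An explicit necessary and sufficient condition for admissibility is obtained, with and without a bound on the gross error sensitivity, and the admissible scores are shown to form a complete class. Every hyperbolic tangent estimator of Hampel, Rousseeuw and Ronchetti is inadmissible: its maximal variance can be lowered wherever it is finite, with no increase in gross error sensitivity. No piecewise linear score of Hampel's can be improved in this way.

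## 1. Introduction and summary

An M-estimator of a location parameter θ is a suitably chosen root of $\sum\psi(X_i-\theta)=0$. For a symmetric error distribution $F$ its asymptotic variance is, under regularity conditions,

$$V(\psi,F)=\int\psi^2\,dF\Big/\Big(\int\psi'\,dF\Big)^2 .$$

Fix $0<c<\infty$, and let Φ and φ be the standard normal distribution function and density. Let $\Lambda_c$ be the class of odd Lipschitz functions ψ that vanish for $|x|\ge c$ and satisfy $\int\psi'd\Phi>0$. For $0\le\varepsilon<1$ put

$$v_\psi(\varepsilon)=\sup_G V(\psi,(1-\varepsilon)\Phi+\varepsilon G),\tag{1.1}$$

where $G$ ranges over the symmetric absolutely continuous distributions. We set $V=\infty$ when $\int\psi'dF\le0$. This does not alter (1.1), because a negative value of that integral forces a zero value elsewhere in the model.

Collins [4] proposed the supremum as a measure of robustness and characterized the distributions that attain it. He showed that one symmetric pair of atoms is least favorable when ψ is concave on $[0,c]$ and $\psi\psi'/\psi''$ is nondecreasing, a condition that he regarded as special. Collins and Portnoy [5] used moment spaces to reduce such maximizations to finite-dimensional problems.

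Table 3 of [4] compares three kinds of score at several values of ε, but two of the three are retuned for each value. A statistician who does not know ε must use one score at all levels. This suggests the problem treated here: *for which ψ is it impossible to lower the whole curve $v_\psi$?*

Write $\chi\preceq\psi$ if $v_\chi\le v_\psi$ on $[0,1)$. Call ψ *admissible* if there is no $\chi\in\Lambda_c$ with $\chi\preceq\psi$ and $v_\chi\not\equiv v_\psi$. Call it *γ-admissible* if there is no such χ with $\gamma(\chi)\le\gamma(\psi)$, where $\gamma(\psi)=\sup|\psi|/\int\psi'd\Phi$ is the gross error sensitivity of Hampel [6]. Say that χ *strictly improves* on ψ if $v_\chi(\varepsilon)<v_\psi(\varepsilon)$ whenever $v_\psi(\varepsilon)<\infty$.

The existing optimality theorems concern particular features of the curve. Huber [9] minimized its value at one ε, and Collins [3] did so among redescending scores. Hampel, Rousseeuw and Ronchetti [8] minimized its value at 0 subject to a bound on its logarithmic derivative there. Their solutions, called *HRR scores* below, are the standard optimal redescending scores ([7], [10]). Rieder, Kohl and Ruckdeschel [11] dealt with unknown ε by minimizing the largest relative loss among Huber's scores. For maximum *bias* curves, Berrendero, Mendes and Tyler [2] proved inadmissibility results for S-estimators. We know of no earlier characterization of the admissible variance curves.

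Section 2 contains preliminary results, among them a formula for $v_\psi$ in terms of single pairs of atoms that holds for every $\psi\in\Lambda_c$. Section 3 contains the main results: a complete class theorem and a criterion for admissibility. Section 4 shows that the admissible scores form an infinite-dimensional family, and that all of them satisfy Collins's special condition on their descending part. Section 5 shows that the minimax scores of [3] are exactly the boundary of admissibility in the hyperbolic tangent family, and that the HRR scores lie beyond that boundary. Section 6 discusses the scope of the results.

## 2. Preliminary results and examples

Scores will be specified on $[0,c]$ only. Write $p=2\varphi$ and $z_+=\max(z,0)$, and define

$$A(\psi)=\int_0^c\psi^2p\,dx,\qquad B(\psi)=\int_0^c\psi'p\,dx=\int_0^c x\psi p\,dx,$$

$$L_\psi(\lambda)=2\lambda B(\psi)-\lambda^2A(\psi),\qquad M_\psi(\lambda)=\sup_y\,[\lambda\psi^2(y)-2\psi'(y)],\quad\lambda\ge0 .$$

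Here $y$ ranges over the points of $(0,\infty)$ at which ψ is differentiable. The supremum is also the essential supremum, since $\psi'(y)$ is a limit of local averages of $\psi'$. The function $M_\psi$ is continuous and nondecreasing, and $M_\psi(0)>0$. When no score is indicated, $A,B,L,M$ refer to ψ.

With $t=\varepsilon/(1-\varepsilon)$, put

$$J_\psi(t)=\frac1{(1-\varepsilon)v_\psi(\varepsilon)}=\inf_G\frac{(B+t\int\psi'dG)_+^2}{A+t\int\psi^2dG}.$$

Thus $\chi\preceq\psi$ means $J_\chi\ge J_\psi$. Letting $G$ concentrate at $\pm y$ gives

$$J_\psi(t)\le j_\psi(t):=\inf_y\frac{(B+t\psi'(y))_+^2}{A+t\psi^2(y)}.\tag{2.1}$$

The first lemma is a dual form of the criterion in Theorem 4.1 of [4].

**LEMMA 2.1.** *For $\psi\in\Lambda_c$ and $t\ge0$,*

$$J_\psi(t)=\max_{\lambda\ge0}\,[L(\lambda)-t\lambda M(\lambda)],\tag{2.2}$$

*and the maximum is attained in $[0,B/A]$.*

PROOF. For $s>0$ we have $z_+^2/s=\max_{\lambda\ge0}(2\lambda z-\lambda^2s)$. The expression in parentheses is concave in λ and linear in $(s,z)$. The pairs $(A+t\int\psi^2dG,\ B+t\int\psi'dG)$ form a convex set with compact closure. By the minimax theorem [12] the two extrema may be interchanged, which gives (2.2). Beyond $B/A$, $L$ decreases and $\lambda M(\lambda)$ increases. □

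**LEMMA 2.2.** *Let $\psi\in\Lambda_c$, $0<\sigma\le B/A$ and $k\ge0$. The following are equivalent:*

(i) $J_\psi(t)\ge L(\sigma)-kt$ *for all* $t\ge0$;

(ii) $j_\psi(t)\ge L(\sigma)-kt$ *for all* $t\ge0$;

(iii) $\sigma M(\sigma)\le k$.

PROOF. By (2.2) and (2.1), (iii) implies (i) and (i) implies (ii).

Assume (ii), and first let $\sigma<B/A$. Take any $y$ for which $N=\sigma^2\psi^2(y)-2\sigma\psi'(y)$ is positive. Then $t=(B-\sigma A)/(\sigma\psi^2(y)-\psi'(y))$ is positive, and $B+t\psi'(y)=\sigma(A+t\psi^2(y))$. For this $y$ and $t$ the ratio in (2.1) equals $L(\sigma)-tN$. Hence $N\le k$, which proves (iii).

If $\sigma=B/A$, then (ii) also holds for every smaller σ, and (iii) follows by continuity. □

Let $F_{y,\varepsilon}$ denote $(1-\varepsilon)\Phi$ plus masses $\varepsilon/2$ at $\pm y$.

**THEOREM 2.1.** *For every $\psi\in\Lambda_c$, the function $1/v_\psi$ is the greatest convex minorant on $[0,1)$ of $\varepsilon\mapsto\inf_y1/V(\psi,F_{y,\varepsilon})$.*

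PROOF. The two functions are $(1-\varepsilon)J_\psi(t)$ and $(1-\varepsilon)j_\psi(t)$, and they agree at 0. The general affine function of ε is $(1-\varepsilon)(\ell-kt)$, so the first is convex by (2.2).

It remains to show that $\ell-kt\le j_\psi(t)$ for all $t$ implies $\ell-kt\le J_\psi(t)$ for all $t$. Since $j_\psi$ vanishes for large $t$, we have $k\ge0$. The case $\ell\le0$ is then trivial. Otherwise $0<\ell\le j_\psi(0)=L(B/A)$, and Lemma 2.2 applies. □

**LEMMA 2.3.** *Let $\chi,\psi\in\Lambda_c$. If $\chi\preceq\psi$ and χ is not a multiple of ψ, then $\chi+\psi$ strictly improves on ψ. Also $\gamma(\chi+\psi)\le\max\{\gamma(\chi),\gamma(\psi)\}$.*

PROOF. Fix $t$ with $J_\psi(t)>0$. The functional

$$T(\eta)=2B(\eta)-A(\eta)-t\operatorname{ess\,sup}(\eta^2-2\eta')$$

is strictly concave. By (2.2) there are $\lambda,\sigma>0$ such that $T(\lambda\psi)$ and $T(\sigma\chi)$ are both at least $J_\psi(t)$. A positive multiple of $\chi+\psi$ lies strictly between $\lambda\psi$ and $\sigma\chi$, so $J_{\chi+\psi}(t)>J_\psi(t)$. The last assertion follows from the triangle inequality and the linearity of $B$. □

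The next lemma is the argument behind Hampel's optimal bounding of the influence curve ([6], [7]), with a variable bound in place of a constant one.

**LEMMA 2.4.** *Let $w$ be Lipschitz on $[0,c]$ and positive on $[0,c)$, with $w(c)=0$. Let $\chi\in\Lambda_c$ satisfy $\chi\le w$ on $[0,c]$. There is a unique $\alpha>0$ for which $\eta(x)=\min\{\alpha x,w(x)\}$ has $B(\eta)=B(\chi)$, and*

$$A(\chi)-A(\eta)=\int_0^c(\chi-\eta)^2p\,dx+2\int_0^c(\alpha x-w)_+(w-\chi)p\,dx.\tag{2.3}$$

PROOF. $B(\eta)$ is continuous and strictly increasing in α. It is 0 at $\alpha=0$, and it is at least $B(\chi)$ when α is the Lipschitz constant of χ. To obtain (2.3), expand $\chi^2=(\eta+\chi-\eta)^2$ and use $\int_0^c\alpha x(\chi-\eta)p\,dx=0$. □

**EXAMPLE 2.1.** *Hyperbolic tangent scores.* For $\kappa,m>0$, the solution of $\kappa u^2-2u'=m$ with $u(c)=0$ is

$$u_{\kappa,m}(x)=(m/\kappa)^{1/2}\tanh[\tfrac12(\kappa m)^{1/2}(c-x)].$$

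Consider the scores

$$\psi(x)=\min\{x,u_{\kappa,m}(x)\}.\tag{2.4}$$

The point $a$ at which the two branches meet is the *corner*. The minimax scores of [3] have $\kappa=1$. The descending branch of an HRR score [8] is

$$(A(k-1))^{1/2}\tanh[\tfrac12((k-1)B^2/A)^{1/2}(c-x)],$$

where $k>1$, $A=A(\psi)$ and $B=B(\psi)$. The HRR scores are therefore those of the form (2.4) with $\kappa=B/A$. For them $M(\lambda)=m$ on $[0,\kappa]$, and (2.2) gives

$$J_\psi(t)=\frac{B^2}A\Big(1-\frac{tm}{2B}\Big)_+^2.\tag{2.5}$$

## 3. The general result

Let $\mathscr C$ be the class of $\psi\in\Lambda_c$ for which there are $0<a\le b<c$ such that:

(C1) $\psi(x)=x$ on $[0,a]$ and $\psi(x)=a$ on $[a,b]$;

(C2) the restriction of ψ to $[b,c]$ has a strictly negative Lipschitz derivative, and $\psi''=\kappa\psi\psi'$ a.e. for a nonincreasing function κ on $(b,c)$ with $0\le\kappa\le B/A$.

For $\psi\in\mathscr C$ and $b<x<c$, define

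$$g(x)=\frac1{|\psi'(x)|}\int_b^x(y-\psi(y))\,|\psi'(y)|\,p(y)\,dy,\qquad q=\frac{\kappa(\kappa\psi^2-\psi')}{B-\kappa A},$$

with $q=\infty$ where $\kappa=B/A$. Put

$$\Gamma(\psi)=\int_b^cqg\,dx.\tag{3.1}$$

The function $g$ is positive on $(b,c)$, and it satisfies $g(b+)=0$ and $g'+\kappa\psi g=(x-\psi)p$ a.e. Consequently, for every Lipschitz $h$ with $h(c)=0$,

$$\int_b^c(h'-\kappa\psi h)g\,dx=-\int_b^ch\,(x-\psi)p\,dx.\tag{3.2}$$

The criterion for admissibility will be $\Gamma\le1$. The first step is to turn the relation $\preceq$ into a differential inequality.

Fix any $\psi\in\Lambda_c$. For $0\le\delta<A$, $0\le\lambda\le B/A$ and $s\ge0$, define

$$r_\delta(\lambda)=\frac{B+[(B-\lambda A)^2+\delta L(\lambda)]^{1/2}}{2B-\lambda A},\qquad H_\delta(s)=\min_{0\le\lambda\le B/A}\Big[r_\delta(\lambda)M(\lambda)-\frac{\lambda s}{r_\delta(\lambda)}\Big].$$

Then $r_0\equiv1$, $r_\delta(0)=1$, and $r_\delta$ decreases uniformly to 1 as $\delta\downarrow0$. Hence $H_\delta$ is nondecreasing in δ and tends to $H_0$ uniformly on bounded sets. As a function of $s$ it is concave, with slopes in $[-B/A,0]$ and $H_\delta(0)=M(0)>0$.

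**LEMMA 3.1.** *Let $\chi\in\Lambda_c$ have $B(\chi)=B$. Then $\chi\preceq\psi$ if and only if $\delta=A-A(\chi)$ is nonnegative and*

$$-2\chi'\le H_\delta(\chi^2)\quad\text{a.e. on }(0,c).\tag{3.3}$$

PROOF. Comparison at $\varepsilon=0$ shows that $\delta\ge0$ is necessary, so assume it. By (2.2), $\chi\preceq\psi$ if and only if

$$J_\chi(t)\ge L(\lambda)-t\lambda M(\lambda)\quad\text{for all }t\ge0\text{ and }0<\lambda\le B/A.$$

The root of $L_\chi(\sigma)=L(\lambda)$ in $(0,B/A(\chi)]$ is $\sigma=\lambda/r_\delta(\lambda)$. By Lemma 2.2 applied to χ, the displayed condition is equivalent to

$$M_\chi(\lambda/r_\delta(\lambda))\le r_\delta(\lambda)M(\lambda)\quad\text{for }0<\lambda\le B/A.$$

This extends to $\lambda=0$ by continuity, and it is then (3.3). □

Let $u_\delta$ solve

$$-2u'=H_\delta(u^2),\qquad u(c)=0.\tag{3.4}$$

By uniqueness for locally Lipschitz equations, the solution never reaches a zero of the right side. So it exists on $[0,c]$ and satisfies $0<-2u_\delta'\le M(0)$.

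Any $\chi\in\Lambda_c$ that satisfies the inequality (3.3) has $\chi\le u_\delta$ on $[0,c]$. Indeed, $f=\chi-u_\delta$ satisfies $-f'\le K|f|$ a.e. for some $K$. Thus $e^{Kx}f$ is nondecreasing on any interval where $f>0$, and $f(c)=0$ rules out such an interval. In particular $\psi\le u_0\le u_\delta$.

To treat both kinds of admissibility together, let $S=\infty$ in the unrestricted case and $S=\sup|\psi|$ in the case of γ-admissibility. Put

$$\mathscr D=\{\chi\in\Lambda_c:\ \chi\preceq\psi,\ B(\chi)=B,\ |\chi|\le S\}.$$

By Lemma 2.3, ψ is admissible in the relevant sense if and only if $\mathscr D=\{\psi\}$. Finally, using Lemma 2.4, define

$$w_\delta=\min\{S,u_\delta\},\qquad\psi_\delta(x)=\min\{\alpha_\delta x,w_\delta(x)\},\qquad B(\psi_\delta)=B.$$

**LEMMA 3.2.** *If $A(\psi_\delta)\le A-\delta$, then $\psi_\delta\in\mathscr D$ and $\psi_\delta/\alpha_\delta\in\mathscr C$, with $a=b$ when $S=\infty$.*

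PROOF. On its descending part, $\psi_\delta$ satisfies (3.4). On the rest of $(0,c)$,

$$-2\psi_\delta'\le0<H_\delta(u_\delta^2)\le H_\delta(\psi_\delta^2).$$

Since $H_\delta\le H_{A-A(\psi_\delta)}$, Lemma 3.1 gives $\psi_\delta\in\mathscr D$.

Differentiating (3.4) shows that $\psi_\delta/\alpha_\delta$ satisfies the equation in (C2) with $\kappa=-\alpha_\delta H_\delta'(u_\delta^2)$. This function is nonincreasing, because $H_\delta$ is concave and $u_\delta$ decreases. It lies between 0 and $\alpha_\delta B/A\le\alpha_\delta B/A(\psi_\delta)$, and the last number is the bound that (C2) requires of $\psi_\delta/\alpha_\delta$. □

**THEOREM 3.1.** *Let $\psi\in\Lambda_c$. There is a unique $\psi^*$ that minimizes $V(\cdot,\Phi)$ over $\mathscr D$, and $\psi^*=\psi_\delta$ with $\delta=A-A(\psi^*)$. This score is admissible if $S=\infty$ and γ-admissible if $S=\sup|\psi|$. Every inadmissible score is strictly improved on by an admissible one.*

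PROOF. Let $\delta=\sup\{A-A(\chi):\chi\in\mathscr D\}$. The Schwarz inequality gives $A(\chi)\ge B^2$, so $0\le\delta<A$.

Every $\chi\in\mathscr D$ satisfies (3.3) with this δ, and hence $\chi\le w_\delta$. By (2.3), $A(\psi_\delta)\le A(\chi)$, with equality only if $\chi=\psi_\delta$. Taking the infimum over χ gives $A(\psi_\delta)\le A-\delta$. By Lemma 3.2, $\psi_\delta\in\mathscr D$, and so it is the unique minimizer $\psi^*$.

Suppose that $\chi\preceq\psi^*$, $B(\chi)=B$ and $|\chi|\le S$. Then $\chi\in\mathscr D$ and $A(\chi)\le A(\psi^*)$, so $\chi=\psi^*$. This proves the admissibility assertions.

For the last assertion, apply what has been proved to the strict improvement supplied by Lemma 2.3. □

**THEOREM 3.2.** *A score in $\Lambda_c$ is γ-admissible if and only if it is a positive multiple of some $\psi\in\mathscr C$ with*

$$\Gamma(\psi)\le1.\tag{3.5}$$

*It is admissible if and only if, in addition, $a=b$.*

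PROOF. *Sufficiency.* Let $\psi\in\mathscr C$ satisfy (3.5), and assume that $S=a$ or $a=b$. Since Γ is finite and κ is nonincreasing, $\kappa<B/A$ throughout $(b,c)$.

Suppose that $\chi\in\mathscr D$ and $h=\chi-\psi\not\equiv0$. Put $C=\int_0^c\psi hp\,dx$. From $A(\chi)\le A$ we obtain $C<0$. We claim that

$$h'-\kappa\psi h\ge qC\quad\text{a.e. on }(b,c),\text{ with strict inequality where }\kappa>0.\tag{3.6}$$

Fix $x\in(b,c)$ at which χ is differentiable, and let $\lambda=\kappa(x)$. On $(b,c)$ the function $\lambda\psi^2-2\psi'$ has derivative $2(\lambda-\kappa)\psi\psi'$ a.e. This is nonnegative to the left of $x$ and nonpositive to the right. Off $[b,c]$ the function is at most $\lambda a^2$, which is less than its value at $b+$. Therefore

$$M(\lambda)=\lambda\psi^2(x)-2\psi'(x).\tag{3.7}$$

Define a positive number $t$ and an inner product by

$$t=\frac{B-\lambda A}{\lambda\psi^2(x)-\psi'(x)},\qquad\langle f_1,f_2\rangle=\int_0^cf_1f_2p\,dy+tf_1(x)f_2(x).$$

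Then $q(x)=\lambda/t$ and

$$B+t\psi'(x)=\lambda\|\psi\|^2.\tag{3.8}$$

By (2.2), (3.7) and (3.8), $J_\chi(t)\ge J_\psi(t)\ge\lambda^2\|\psi\|^2$.

If $\lambda>0$, then (2.1) applied to χ gives

$$B+t\chi'(x)\ge\lambda\|\psi\|\,\|\chi\|>\lambda\langle\psi,\chi\rangle,$$

the last inequality being strict because χ is not a multiple of ψ. Subtracting (3.8) and dividing by $t$ gives (3.6) at $x$.

If $\lambda=0$, then $t=2B/M(0)$. By (2.2), $J_\psi(t')>0$ for all $t'<t$, so $B+t'\chi'(x)>0$ by (2.1). Hence $B+t\chi'(x)\ge0=B+t\psi'(x)$. This completes the proof of (3.6).

Since $B(\chi)=B$, we have $\int_0^ch\,(x-\psi)p\,dx=-C$. Multiply (3.6) by $g$, integrate, and use (3.2):

$$\Gamma C\le-\int_b^ch\,(x-\psi)p\,dx=C+\int_a^bh\,(x-a)p\,dx\le C.\tag{3.9}$$

The last step holds because either $a=b$, or $h\le S-a=0$ on $[a,b]$. As $C<0$, (3.9) and (3.5) give $\Gamma=1$. But then $\kappa>0$ on a set of positive measure, so the first inequality in (3.9) is strict. This is a contradiction, and therefore $\mathscr D=\{\psi\}$.

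*Necessity.* Suppose that $\mathscr D=\{\psi\}$. By Theorem 3.1, $\psi=\psi_0$. Rescale ψ to have slope one near the origin, and apply the construction to the rescaled score. Then $\alpha_0=1$. By Lemma 3.2, $\psi\in\mathscr C$, with $a=b$ if $S=\infty$. On $(b,c)$ we have $\psi=u_0$ and, with countably many exceptions, $\kappa=-H_0'(\psi^2)$.

We shall prove that

$$\liminf_{\delta\downarrow0}\frac{A-A(\psi_\delta)}\delta\ge\Gamma(\psi).\tag{3.10}$$

This suffices. For if $\Gamma>1$, then $A(\psi_\delta)<A-\delta$ for small $\delta>0$, and by Lemma 3.2 $\psi_\delta$ is a second member of $\mathscr D$.

Let $z\in(b,c)$ be such that $H_0$ is differentiable at $s=\psi^2(z)$. The minimum defining $H_0(s)$ is then attained only at $\lambda=\kappa(z)$, and

$$M(\kappa(z))+\kappa(z)s=2[\kappa(z)\psi^2(z)-\psi'(z)].$$

Let $\lambda_\delta$ attain the minimum defining $H_\delta(s)$. By uniform convergence, $\lambda_\delta\to\kappa(z)$. Writing $r=r_\delta(\lambda_\delta)$, we have

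$$H_\delta(s)-H_0(s)\ge(r-1)\Big[M(\lambda_\delta)+\frac{\lambda_\delta s}r\Big]$$

and

$$\frac{r-1}\delta=\frac{\lambda_\delta}{[(B-\lambda_\delta A)^2+\delta L(\lambda_\delta)]^{1/2}+B-\lambda_\delta A}.$$

It follows, also in the case $q(z)=\infty$, that

$$\liminf_{\delta\downarrow0}\,[H_\delta(s)-H_0(s)]/\delta\ge q(z).\tag{3.11}$$

By (3.4), $\int_0^{u_\delta(x)}dy/H_\delta(y^2)=(c-x)/2$ for every δ. Hence

$$\int_{u_0(x)}^{u_\delta(x)}\frac{dy}{H_\delta(y^2)}=\int_0^{u_0(x)}\frac{H_\delta(y^2)-H_0(y^2)}{H_\delta(y^2)H_0(y^2)}\,dy.\tag{3.12}$$

The right side tends to 0 and $H_\delta\le M(0)$, so $u_\delta\to u_0$ on $[0,c]$. Also $\alpha_\delta\to1$. Indeed $\alpha_\delta\le1$, while for each $\alpha<1$

$$B(\min\{\alpha x,w_\delta\})\to B(\min\{\alpha x,w_0\})<B.$$

For $x\in(b,c)$, substitute $y=\psi(z)$ on the right of (3.12), and recall that $H_0(\psi^2)=2|\psi'|$ on $(b,c)$. Fatou's lemma and (3.11) give

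$$\liminf_{\delta\downarrow0}\frac{u_\delta(x)-\psi(x)}\delta\ge\frac{|\psi'(x)|}2\int_x^c\frac{q(z)}{|\psi'(z)|}\,dz.$$

For such $x$ we have $\psi(x)<S$, so $w_\delta(x)=u_\delta(x)$ when δ is small. Apply (2.3) with $\chi=\psi$ and $w=w_\delta$, and use Fatou's lemma again:

$$\liminf_{\delta\downarrow0}\frac{A-A(\psi_\delta)}\delta\ge\int_b^c(x-\psi(x))\,|\psi'(x)|\,p(x)\int_x^c\frac{q(z)}{|\psi'(z)|}\,dz\,dx.$$

By Tonelli's theorem the right side is $\int_b^cqg\,dz$. This proves (3.10). □

**REMARK 3.1.** The sufficiency proof explains the form of the criterion. By (3.7) and (3.8), each point of the descending part is a least favorable place for the contamination at some level ε. The function $g$ combines these points, which may belong to different levels, into one inequality that no competitor can satisfy.

## 4. Application to piecewise linear and smooth scores

Often Γ need not be computed. Note that every $\psi\in\mathscr C$ has $B-A=\int_0^c\psi\,(x-\psi)p\,dx>0$.

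**COROLLARY 4.1.** *Let $\psi\in\mathscr C$.*

(i) *If $\kappa\le1$, then ψ is γ-admissible, and it is admissible if and only if $a=b$.*

(ii) *If $a=b$, $\kappa\ge1$, and $\kappa>1$ on a set of positive measure, then ψ is not γ-admissible.*

PROOF. Taking $h=\psi$ in (3.2) gives

$$\int_b^c(\kappa\psi^2-\psi')g\,dx=\int_b^c\psi\,(x-\psi)p\,dx\le B-A,$$

with equality if $a=b$. The remaining factor $\kappa/(B-\kappa A)$ in (3.1) is strictly increasing in κ and equals $1/(B-A)$ at $\kappa=1$. Apply Theorem 3.2. □

**EXAMPLE 4.1.** *Hampel's scores.* The three-part score $\psi_{abc}$ of [1] satisfies (C1) and is linear on $[b,c]$, so $\kappa=0$. Every such score is γ-admissible, and the admissible ones are exactly the triangular ones, with $a=b$. The optimized scores in Table 1 of [4] all have $a<b$. Each of them can therefore be strictly improved on, but only by increasing γ.

**EXAMPLE 4.2.** *Smooth scores.* Every member of $\mathscr C$ has a corner in $(0,c)$ and satisfies $\psi'(c-)<0$. Hence Andrews' sine, Tukey's biweight, and all other members of $\Lambda_c$ that are differentiable throughout $(0,c)$ fail to be γ-admissible.

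**EXAMPLE 4.3.** *A large admissible family.* Let $H$ be any concave function on $[0,\infty)$ with $H(0)>0$ and slopes in $[-1,0]$. Let $u$ solve $-2u'=H(u^2)$, $u(c)=0$. Then $\min\{x,u(x)\}$ is admissible, by Corollary 4.1(i). The score determines $H$ on $[0,a^2]$, so this family is infinite-dimensional. The minimax scores of [3] are the case $H'\equiv-1$.

Condition (C2) implies that on the descending part $\psi''\le0$ and $\psi\psi'/\psi''=1/\kappa\in(0,\infty]$ is nondecreasing. These are conditions (4.3) and (4.4) of [4], restricted to that part. They are thus *necessary* for admissibility of either kind. The conclusion that Collins drew from them also remains true.

**COROLLARY 4.2.** *If $\psi\in\mathscr C$, and in particular if ψ is a γ-admissible score with slope one at the origin, then for every ε*

$$v_\psi(\varepsilon)=\sup_{b<y<c}V(\psi,F_{y,\varepsilon}).$$

PROOF. On $[b,c]$ write $\psi'=R(\psi^2)$. The function $R$ is negative on $[0,a^2]$, and it is convex because $R'(\psi^2)=\kappa/2$. Moreover $\psi'\ge R(\psi^2)$ a.e. on the whole line.

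Given $G$, choose $y\in[b,c]$ with $\psi^2(y)=\int\psi^2dG$. Jensen's inequality gives $\int\psi'dG\ge R(\psi^2(y))$. So the pair $\pm y$ is at least as unfavorable as $G$, an endpoint being approached from within $(b,c)$. The reverse inequality is (2.1). □

## 5. Application to the hyperbolic tangent estimators

The scores (2.4) have $a=b$ and constant κ, so they can be classified completely.

**THEOREM 5.1.** *The score (2.4) is admissible if $\kappa\le1$, and it is not even γ-admissible if $\kappa>1$. In particular, every HRR score ψ is strictly improved on by some $\chi\in\Lambda_c$ with $\gamma(\chi)\le\gamma(\psi)$.*

PROOF. Every score (2.4) has $B/A>1$. If $\kappa\le B/A$, apply Corollary 4.1. If $\kappa>B/A$, then (C2) fails and Theorem 3.2 applies. An HRR score has $\kappa=B/A>1$, and Lemma 2.3 makes the improvement strict. □

**REMARK 5.1.** This does not conflict with the optimality theorem of [8], which constrains the *relative* growth of the variance at $\varepsilon=0$. The improved curve starts lower and at first grows faster, but it stays below the HRR curve as long as the latter is finite.

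If γ is left free, an improvement can be found within the hyperbolic tangent family itself. Let ψ be an HRR score with constants κ and $m$. For $0<\mu<\kappa$ we have $u_{\mu,m}\ge u_{\kappa,m}$. Lemma 2.4 therefore provides $\chi_\mu=\min\{\alpha x,u_{\mu,m}\}$ with $B(\chi_\mu)=B$.

**THEOREM 5.2.** *The score $\chi_\mu$ strictly improves on the HRR score ψ whenever*

$$1-A(\chi_\mu)/A>\tfrac12(\kappa/\mu-1)^2,\tag{5.1}$$

*and (5.1) holds for all μ sufficiently close to κ.*

PROOF. Put $\delta=A-A(\chi_\mu)$. Since $\mu\chi_\mu^2-2\chi_\mu'\le m$ and $\chi_\mu^2\le m/\mu$,

$$M_{\chi_\mu}(\lambda)\le m+(\lambda-\mu)_+\,m/\mu.$$

For $t<2B/m$, the maximum in (2.2) for ψ is attained at $\lambda=\kappa-tm/(2A)>0$. Using the same λ for $\chi_\mu$ gives

$$J_{\chi_\mu}(t)-J_\psi(t)\ge\lambda\,[\lambda\delta-2A(\kappa-\lambda)(\lambda-\mu)_+/\mu].$$

Under (5.1) the bracket is positive if $\lambda\le\mu$. If $\lambda>\mu$, it is at least $\mu\delta-A(\kappa-\mu)^2/(2\mu)$, which is again positive.

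As $\mu\uparrow\kappa$ we have $\alpha\to1$, as in the proof of Theorem 3.2. Also $\partial u_{\kappa,m}/\partial\kappa<0$ on $[0,c)$, because $z^{-1}\tanh z$ has negative derivative for $z>0$. By (2.3) and Fatou's lemma,

$$\liminf_{\mu\uparrow\kappa}\frac\delta{\kappa-\mu}\ge-2\int_a^c(x-\psi)\frac{\partial u_{\kappa,m}}{\partial\kappa}\,p\,dx>0.$$

The right side of (5.1) is only of order $(\kappa-\mu)^2$. □

**EXAMPLE 5.1.** The default HRR score in [10] has $a=1.5$ and $c=4$, for which $\kappa\approx1.119$. Numerical quadrature shows that at $\mu\approx1.023$ the score $\chi_\mu$ is a multiple of the minimax score with corner near 1.59. The left and right sides of (5.1) are then about .006 and .004. The efficiency at the normal rises from about .944 to .950, and the ε at which the variance bound becomes infinite is unchanged.

The gain in this example is modest. For large $c$ the difference is much greater.

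**THEOREM 5.3.** *Every HRR score has $v_\psi(\varepsilon)=\infty$ for $\varepsilon\ge2/3$. For each $a>0$ there are $d>a$ and $c_0$ such that, if $c>c_0$, the triangular score $\psi_{ddc}$ strictly improves on every HRR score with corner $a$ and rejection point $c$. For any fixed $\varepsilon<1$, the maximal variance of $\psi_{ddc}$ is finite when $c$ is large enough.*

PROOF. Let $A_d=\int_0^\infty\min(x,d)^2p\,dx$, $B_d=2\Phi(d)-1$ and $e_d=B_d^2/A_d$. The derivative of $e_d$ has the sign of

$$\varphi(d)A_d-d(1-\Phi(d))B_d=[\varphi(d)-d(1-\Phi(d))]\,[B_d-2d\varphi(d)]>0.$$

Define ρ by $d^2/A_d=(1+\rho)a^2/A_a$. Since $\rho=O(d-a)$, we can fix $d>a$ with

$$e_d>(1+\rho^2)e_a.\tag{5.2}$$

Let ψ be an HRR score with corner $a$. From $m/\kappa>a^2$ and $\kappa=B/A>1$ we obtain $m/B>a^2/A\ge a^2/A_a$, and

$$\min\{x,a\tanh[\tfrac12a(c-x)]\}\le\psi(x)\le\min\{x,a\}\quad\text{on }[0,c].$$

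Hence $B^2/A\to e_a$ as $c\to\infty$, uniformly over such ψ. With $z=ta^2/A_a$, (2.5) gives

$$J_\psi(t)\le(B^2/A)(1-z/2)_+^2.$$

Since $A_a<a^2$, this vanishes for $t\ge2$, which proves the first assertion.

For $\chi=\psi_{ddc}$,

$$J_\chi(t)\ge\frac{[B(\chi)-td/(c-d)]_+^2}{A(\chi)+td^2}\longrightarrow\frac{e_d}{1+(1+\rho)z}$$

as $c\to\infty$, uniformly for bounded $t$. This proves the last assertion. Finally, for $0\le z\le2$,

$$[1+(1+\rho)z](1-z/2)^2\le1-z^2/4+|\rho|z\le1+\rho^2.$$

By (5.2), $e_d/[1+(1+\rho)z]-e_a(1-z/2)^2$ has a positive lower bound on $[0,2]$. So for large $c$ we have $J_\chi>J_\psi$ wherever $J_\psi>0$. □

## 6. Concluding remarks

The size of the admissible class is a consequence of the finite rejection point. Suppose that this restriction is dropped, and let ψ be a bounded odd Lipschitz score with $B>0$ and $\sup|\psi|=S$. Then $\psi'$ cannot stay above a positive constant on the set where ψ is close to $S$, so $J_\psi(t)\le B^2/(A+tS^2)$. By the argument of Lemma 2.4, the Huber score with the same $B$ and $S$ is then at least as good at every ε. For $c<\infty$, in contrast, Example 4.3 shows that the minimax scores are far from being a complete class.

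Admissibility has been defined here within a class of M-estimators and in terms of the functional $V$. As in [4], reading $V$ as an asymptotic variance presupposes that a consistent root is selected. Bias under asymmetric contamination is taken into account only through $c$ and γ.

The corresponding problems for unknown scale and for the Kolmogorov model of [4] are not settled by these results. In the Kolmogorov model the adversary cannot move mass freely, so the reduction to a pointwise inequality in Lemma 3.1 does not apply.
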